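\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{\rm\bf Remark}[section]

\newcommand{\N}{{\mathbb N}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\bf E}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\allowdisplaybreaks

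\begin{document}

\title{Uncorrelatedness sets of normal, gamma and Weibull-type distributions via densities along lines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The uncorrelatedness set of random variables $X$ and $Y$ consists of the pairs $(j,k)\in\N^2$ with $\Cov(X^j,Y^k)=0$. We study which sets occur when the marginal densities are prescribed and are of Weibull type, both on the line or both on the half-line. This covers the normal, gamma and Weibull laws. For every set defined by finitely many rational linear inequalities and congruences, the smallest uncorrelatedness set containing it is found by a finite procedure which involves only densities along lines. For an arbitrary set, a density condition along lines is shown to be necessary and sufficient for all sufficiently small, geometrically decaying correlations on that set to be attainable. For normal marginals it follows that uncorrelatedness throughout a closed sector of positive angle implies independence if and only if the sector contains an axis or the diagonal. Moreover, there are correlated random variables with normal marginals whose uncorrelatedness set has density one.
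\end{abstract}

{\bf Keywords}: Uncorrelatedness set, prescribed marginals, normal distribution, moment problem, interpolation

{\bf 2020 MSC:} 60E05, 62H20, 44A60, 30E05

\section{Introduction and preliminaries}\label{sec:intro}

Uncorrelated random variables need not be independent, and it is natural to ask what changes when many of their powers are uncorrelated as well. The following notion keeps track of these powers.

\begin{definition}\cite{O05}
For random variables $X$ and $Y$ with all moments finite, the {\it uncorrelatedness set} is
$$\cU(X,Y)=\{(j,k)\in\N^2:\ \Cov(X^j,Y^k)=0\}.$$
A set is {\it admissible} for two given distributions if it equals $\cU(X,Y)$ for some vector $(X,Y)$ with these marginals.
\end{definition}

If the marginals may be chosen at will, every subset of $\N^2$ occurs \cite{O02}. The basic problem is therefore to describe the admissible sets for given marginals. Ostrovska \cite{O05} found a class of marginals for which every set is still admissible, and studied bounded variables in \cite{O04}. The question of when $\cU(X,Y)=\N^2$ implies independence is treated in \cite{BS}. Turan, Ostrovska and \"Ozban \cite{TOO} considered the uniform distribution on three positive points and found restrictions attached to straight lines: two points of $\cU(X,Y)$ on a row or a column, or three on the diagonal, bring in the whole line. For the support $\{-a,0,a\}$ they showed that the admissible sets are unions of parity classes.

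The present paper shows that lines and parity classes also govern the problem for the classical continuous distributions with unbounded support. We work with the following class.

\begin{definition}
Let $I=(0,\infty)$ or $I=\R$. A probability density $f$ on $I$ is of {\it Weibull type with index} $\alpha>0$ if, for some $c_0,C_0>0$,
\begin{equation}\label{type}
f(x)\ge c_0|x|^{C_0}e^{-C_0|x|^{1/\alpha}}\quad (x\in I),\qquad \int_I e^{c_0|x|^{1/\alpha}}f(x)\,dx<\infty .
\end{equation}
\end{definition}

Normal densities have index $1/2$. The gamma, Laplace and logistic densities have index $1$, and a Weibull density with shape parameter $1/\alpha$ has index $\alpha$. {\it Throughout the paper, $X$ and $Y$ have fixed densities $f_1,f_2$ of Weibull type on the same $I$, with indices $\alpha_1,\alpha_2$.} Their joint distribution is arbitrary. For such marginals we prove the following.

\begin{enumerate}
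\item For every set $\cA$ defined by finitely many rational linear inequalities and congruences, an explicit finite procedure, which adds lines to $\cA$, yields the smallest admissible set containing $\cA$ (Theorem \ref{thm:semi}). This describes all admissible sets of that form.
\item For an arbitrary $\cA$, the correlation coefficients on $\cA$ can be prescribed freely within bounds $\pm\varepsilon^{j+k}$, for some $\varepsilon>0$, if and only if $\cA$ satisfies a uniform density condition along lines. In that case all subsets of $\cA$ are admissible (Theorem \ref{thm:free}).
\item There is an explicit finite set of critical directions. If a closed sector of positive angle avoids them, every set of its lattice points is admissible. Otherwise, the only admissible set containing all its lattice points is $\N^2$ (Theorem \ref{thm:sector}).
\item There are correlated $X$ and $Y$ whose uncorrelatedness set has density one (Theorem \ref{thm:dens}).
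\end{enumerate}

For example, let $X$ and $Y$ be standard normal. If $X^j$ and $Y^k$ are uncorrelated whenever $j\le k\le 1.01j$, then $X$ and $Y$ are independent. Yet every subset of the much wider sector $1.01j\le k\le 100j$ is admissible. Nothing similar happens for bounded positive variables. There, by the uniqueness theorems of Korevaar and Hellerstein \cite{KH}, Ronkin \cite{Ronkin} and Berndtsson \cite{Berndtsson}, uncorrelatedness on any set of positive density implies independence.

The ingredients concerning a single line are classical. The density threshold on one line goes back to Fuchs \cite{Fuchs}, and logarithmic sums over long intervals were used by Malliavin and Rubel \cite{MR}. The one-variable problem of prescribing all moments under growth restrictions is treated in \cite{LS,DJS} and solved in \cite{Debrouwere}. The main new step is Theorem \ref{thm:int}, which shows that conditions along single lines suffice for interpolation in two variables.

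We now fix the notation. The constants $c_0,C_0$ are taken common to $f_1$ and $f_2$, while $c$ and $C$ denote positive constants which may change from line to line. Put $\kappa=1$ if $I=(0,\infty)$ and $\kappa=2$ if $I=\R$. A {\it class} is the intersection of $\N^2$ with a coset of $\kappa\Z^2$. Thus there is either one class or four parity classes. Let
$$\rho(z)=\alpha_1z_1+\alpha_2z_2,\qquad \Omega=\{v\in[0,\infty)^2:\ \rho(v)=1\}.$$
A line $\ell$ is {\it rising} if it meets $(0,\infty)^2$ and has a direction vector $v\in\Omega$; horizontal and vertical lines are included. Its part in $(0,\infty)^2$ is a ray $\{z_\ell+tv:t>0\}$, and we write $r_\ell=\rho(z_\ell)$.

The {\it step} $\sigma(v)$ is the least $t>0$ with $tv\in\kappa\Z^2$, or $\infty$ if there is none. It is the increment of $\rho$ between consecutive points of a class on a line with direction $v$. One has $\sigma(v)\ge\min(\alpha_1,\alpha_2)$, and only finitely many directions have step below a given bound. A direction $v\in\Omega$ is {\it critical} if $\sigma(v)\le2$. In other words, the critical directions are those of the coprime pairs $(j,k)\in\N_0^2$ with
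\begin{equation}\label{crit}
\kappa(\alpha_1j+\alpha_2k)\le 2 .
\end{equation}

For a subset $\cE$ of a class, a rising line $\ell$ with direction $v$, and $0<R_1<R_2$, put
$$\Sigma(\cE,\ell;R_1,R_2)=\sum_{n\in\cE\cap\ell,\ R_1<\rho(n)\le R_2}\frac1{\rho(n)} .$$
Comparison with an integral gives, with $C=1/(\alpha_1+\alpha_2)$,
\begin{equation}\label{triv}
\Sigma(\cE,\ell;R_1,R_2)\le\frac1{\sigma(v)}\log\frac{R_2}{R_1}+C .
\end{equation}

\begin{remark}\label{rem:start}
Every $n\in\N^2\cap\ell$ satisfies $\rho(n)\ge c(1+r_\ell)$. By \eqref{triv}, for fixed $K$ the points with $\rho(n)\le K(1+r_\ell)$ contribute to $\Sigma$ at most a constant independent of $\ell$.
\end{remark}

A {\it perturbation} is a real measurable function $h$ on $I^2$ which integrates to zero in each variable and satisfies $|h(x)|\le Cf_1(x_1)f_2(x_2)$. The least such $C$ is denoted by $\|h\|$, and $\hat h(j,k)=\int x_1^jx_2^kh(x)\,dx$. If $\|h\|\le1$, then $f_1(x_1)f_2(x_2)+h(x)$ is a joint density with marginals $f_1,f_2$, for which $\Cov(X^j,Y^k)=\hat h(j,k)$.

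\begin{remark}\label{rem:mix}
Suppose that for every $n\in\N^2\setminus\cA$ there is a perturbation $h_n$ with $\hat h_n=0$ on $\cA$ and $\hat h_n(n)\ne0$. Then $\cA$ is admissible. Indeed, rescale so that $\sum\|h_n\|\le1$, and take $h=\sum t_nh_n$ with independent $t_n$ uniform on $[0,1]$. Almost surely $\hat h(n)\neq0$ for all $n\notin\cA$.
\end{remark}

Section \ref{sec:sets} derives the restrictions which lines impose on uncorrelatedness sets. Section \ref{sec:int} proves the interpolation theorem and deduces the four results above. Examples and open problems are collected in Section \ref{sec:op}.

\section{Properties of uncorrelatedness sets along lines}\label{sec:sets}

We first extend the covariances to complex exponents. All functions $F$ below are holomorphic in $\{z\in{\mathbb C}^2:\re z_1>0,\ \re z_2>0\}$ and real at real points. For $a>0$, put
$$\|F\|_a=\sup_z\frac{|F(z)|}{(ar)^r},\qquad\text{where } r=\rho(\re z).$$

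\begin{lemma}\label{lem:F}
There is $a\ge1$, depending only on $f_1,f_2$, with the following property. For every joint distribution of $(X,Y)$ and every class $\Pi$, there is a function $F_\Pi$ with $\|F_\Pi\|_a\le a$ and $F_\Pi(j,k)=\Cov(X^j,Y^k)$ for $(j,k)\in\Pi$.
\end{lemma}

\begin{proof}
Choose $(j_0,k_0)\in\Pi$, let $X_z=(\sgn X)^{j_0}|X|^{z_1}$ and $Y_z=(\sgn Y)^{k_0}|Y|^{z_2}$, and put
$$F_\Pi(z)=\E[X_zY_z]-\E[X_z]\,\E[Y_z].$$
With $V=\max(|X|^{1/\alpha_1},|Y|^{1/\alpha_2})$, one has $|X_zY_z|\le V^r\le(r/c_0)^re^{c_0V}$. By \eqref{type}, $\E[e^{c_0V}]$ is bounded in terms of the marginals. This bounds the first term. The second term is the first one computed for independent variables.
\end{proof}

The next lemma is a quantitative statement of Fuchs type.

\begin{lemma}\label{lem:zeros}
Let $a\ge1$, $\|F\|_a\le a$ and $0<\varepsilon\le1$. Let $N$ be a point of a rising line $\ell$ such that $R=\rho(N)\ge\max(1,2r_\ell)$ and $|F(N)|\ge(\varepsilon R)^R$. Let $\lambda$ run over the values of $\rho$ at the zeros of $F|_\ell$, counted with multiplicity. Then
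\begin{equation}\label{zeros}
2\sum_{\lambda>R}\frac{R^\delta}{\lambda^{1+\delta}}\le\frac1\delta-\log\frac1\delta+C\qquad(0<\delta\le1),
\end{equation}
where $C$ depends only on $a$ and $\varepsilon$.
\end{lemma}

\begin{proof}
Let $v$ be the direction of $\ell$ and $R'=R-r_\ell$, so that $R/2\le R'\le R$ and $r_\ell\le R'$. For $u=\re\zeta>0$, put
$$G(\zeta)=F(z_\ell+R'\zeta v)\,R^{-r_\ell-R'\zeta}.$$
There is $C_1=C_1(a,\varepsilon)$ such that $\log|G(1)|\ge-C_1R'$ and
$$\log|G(\zeta)|\le\log a+R'(1+u)\log\big(a(1+u)\big)\le R'(C_1+C_1u+u\log u).$$
Now $u\log u=\re(\zeta\log\zeta)+u\,\beta(|\arg\zeta|)$, where $\beta(\varphi)=\varphi\tan\varphi+\log\cos\varphi$ increases on $[0,\pi/2)$. Take $\varphi=\pi/(2+2\delta)$. In the sector $|\arg\zeta|<\varphi$, the function
$$G(\zeta)\exp\big\{-R'\big(C_1+(C_1+\beta(\varphi))\zeta+\zeta\log\zeta\big)\big\}$$
has modulus at most $1$. At $\zeta=1$ its modulus is at least $e^{-R'(3C_1+\beta(\varphi))}$. Map the sector onto the half-plane by $\zeta\mapsto\zeta^{1+\delta}$ and divide by Blaschke factors. For the zeros $t=(\lambda-r_\ell)/R'>1$, this gives
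$$2\sum t^{-1-\delta}\le\sum\log\frac{t^{1+\delta}+1}{t^{1+\delta}-1}\le R'\big(3C_1+\beta(\varphi)\big).$$
Since $\pi/2-\varphi=\varphi\delta$, we have
$$\beta(\varphi)=\varphi\cot(\varphi\delta)+\log\sin(\varphi\delta)\le 1/\delta+\log\delta+1.$$
Finally, $R^\delta\lambda^{-1-\delta}\le2^\delta t^{-1-\delta}/R'$ and $2^\delta\le1+\delta$, whence \eqref{zeros}.
\end{proof}

\begin{corollary}\label{cor:line}
Let $\|F\|_a<\infty$ for some $a$, and let $\ell$ be a rising line. If $F|_\ell$ has at least $r/2-O(1)$ zeros with $\rho\le r$ as $r\to\infty$, counting multiplicity, then $F$ vanishes identically on $\ell$.
\end{corollary}

\begin{proof}
Otherwise Lemma \ref{lem:zeros} applies for some $N$, $a$ and $\varepsilon$. By partial summation, the left side of \eqref{zeros} is at least $1/\delta-O(1)$. This is a contradiction as $\delta\to0$.
\end{proof}

\begin{corollary}\label{cor:crit}
\begin{enumerate}
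\item[(i)] Let $\ell$ be a rising line with a critical direction. If $\cU(X,Y)$ contains all but finitely many points of $\ell\cap\N^2$, then it contains all of them.
\item[(ii)] If $\kappa\alpha_1\le2$, $\kappa\alpha_2\le2$ and $\cU(X,Y)=\N^2$, then $X$ and $Y$ are independent.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply Corollary \ref{cor:line} to $F_\Pi$ for each class $\Pi$ meeting $\ell$. In (ii) both axes are critical. Hence $F_\Pi$ vanishes on every horizontal line meeting $\Pi$, and then on every vertical line. Thus $F_\Pi\equiv0$ for all classes. By the uniqueness theorem for the Mellin transform, the joint distribution agrees with the product of the marginals on each quadrant.
\end{proof}

Once $F_\Pi$ vanishes on some lines, it acquires zeros on all lines crossing them, and this may force it to vanish on further lines. We describe this process for the following sets.

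\begin{definition}
A subset of $\N^2$ is {\it semilinear with period} $P\in\N$ if it is obtained by finitely many unions, intersections and complements from cosets of $P\Z^2$ and half-planes $\{n:m\cdot n\ge q\}$, where $m\in\Z^2$ and $q\in\Z$.
\end{definition}

Finite sets, rational lines and sectors, periodic sets, and their finite unions are all semilinear. For a semilinear subset $\cE$ of a class and a line $\ell$ with direction in $\Omega$, put
$$d(\cE,\ell)=\lim_{r\to\infty}\frac1r\,\#\{n\in\cE\cap\ell:\ \rho(n)\le r\}.$$
This is $0$ if the direction of $\ell$ has infinite step. A vector $m\in\Z^2$ is {\it primitive} if its coordinates are coprime.

\begin{lemma}\label{lem:semi}
Let $\cE$ be a semilinear subset of a class, with period $P$. Let $v\in\Omega$ have finite step, and let $m$ be a primitive vector orthogonal to $v$. Then, for rising lines $\ell$ with direction $v$:
\begin{enumerate}
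\item[(i)] $\#\{n\in\cE\cap\ell:\rho(n)\le r\}=d(\cE,\ell)\,r+O(1)$, where $d(\cE,\ell)$ is an integer multiple of $1/(P\sigma(v))$ not exceeding $1/\sigma(v)$;
\item[(ii)] $\Sigma(\cE,\ell;R_1,R_2)\le d(\cE,\ell)\log(R_2/R_1)+C$, with $C$ independent of $\ell,R_1,R_2$.
\end{enumerate}
Moreover, $d(\cE,\{m\cdot z=q\})$ is a $P$-periodic function of $q\in\Z$ for large $|q|$.
\end{lemma}

\begin{proof}
Consider the half-planes $m'\cdot z\ge q'$ defining $\cE$, together with $z_1\ge1$ and $z_2\ge1$. If $m'\cdot v\neq0$, then $m'\cdot z-q'$ has the sign of $m'\cdot v$ on the part of $\ell$ where $\rho>K(1+r_\ell)$, with $K$ independent of $\ell$. If $m'\cdot v=0$, it is constant on $\ell$. Hence, on this part of $\ell$, the values of $\rho$ on $\cE$ form at most $P$ arithmetic progressions with difference $P\sigma(v)$. Together with Remark \ref{rem:start}, this gives (i) and (ii).

For large $|q|$, membership of the line $m\cdot z=q$ in the half-planes parallel to it depends only on the sign of $q$. The line $m\cdot z=q+P$ is its translate by a vector of $P\Z^2$. This proves the last assertion.
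\end{proof}

A {\it progression of lines with difference} $P$ consists of the lines $m\cdot z=q$, $q\in q_0+P\N_0$, where $m$ is primitive and $q_0\in\Z$. A family $\cL$ of lines is {\it regular} if it is a disjoint union of finitely many progressions and finitely many single lines $m\cdot z=q$, with $m$ primitive and $q\in\Z$. We write $[\cL]$ for the set of points covered by its lines, and put
$$\psi_\cL(z)=\sum\frac{(m\cdot z)^+}{P},$$
the sum being taken over its progressions. The function $\psi_\cL$ counts crossings: a segment $\{z+tv:0<t\le r\}$ is crossed transversally by $\psi_\cL(v)\,r+O(1)$ lines of $\cL$.

\begin{definition}\label{def:sat}
The {\it saturation} $\overline{\cA}$ of a semilinear set $\cA$ is constructed in each class $\Pi$ separately. Start with $\cL=\emptyset$ and proceed as follows.
\begin{enumerate}
\item[(a)] If $\psi_\cL(v)\ge1/2$ for some $v\in\Omega$, put $\overline{\cA}\cap\Pi=\Pi$ and stop.
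\item[(b)] Let $\cE=(\cA\cap\Pi)\setminus[\cL]$. Call a rising line $\ell$ with direction $v$ {\it overloaded} if
$$d(\cE,\ell)+\psi_\cL(v)\ge1/2 .$$
If no line is overloaded, put $\overline{\cA}\cap\Pi=(\cA\cup[\cL])\cap\Pi$ and stop.
\item[(c)] Add all overloaded lines to $\cL$ and return to (a).
\end{enumerate}
\end{definition}

\begin{lemma}
The family $\cL$ remains regular, and the procedure stops after finitely many rounds.
\end{lemma}

\begin{proof}
Let $P$ be a period of $\cA\cap\Pi$. Suppose that $\cL$ is regular, with all differences equal to $P$, and that $\max_\Omega\psi_\cL<1/2$. Then $\cE$ is semilinear with period $P$. An overloaded line satisfies
$$1/\sigma(v)\ge d(\cE,\ell)\ge1/2-\max\nolimits_\Omega\psi_\cL>0 .$$
So it contains points of $\cE$, does not belong to $\cL$, and has one of finitely many directions. By the last assertion of Lemma \ref{lem:semi}, the overloaded lines form a regular family with differences $P$.

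If this family is finite, adding it leaves $\psi_\cL$ unchanged and removes from $\cE$ all points on the added lines. The procedure then stops in the next round. Otherwise the family contains a progression. Since all lines of that progression meet $(0,\infty)^2$, its vector $m$ has a positive coordinate, so $\psi_\cL(1,0)+\psi_\cL(0,1)$ increases by at least $1/P$. This sum is less than $(\alpha_1+\alpha_2)/2$ as long as rule (a) does not apply.
\end{proof}

\begin{proposition}\label{prop:nec}
If $\cA$ is semilinear and $\cA\subseteq\cU(X,Y)$, then $\overline{\cA}\subseteq\cU(X,Y)$.
\end{proposition}

\begin{proof}
It suffices to consider a class $\Pi$ containing a point $n^*$ with $F_\Pi(n^*)\ne0$. We show by induction that $F_\Pi$ vanishes on all lines of $\cL$ and that rule (a) never applies.

Suppose that $F_\Pi$ vanishes on the lines of the current family, and hence on their complexifications. Let $\ell$ be a rising line on which $F_\Pi\not\equiv0$. At a point of $(0,\infty)^2$ where $s$ lines of $\cL$ cross $\ell$, the function $F_\Pi$ is locally divisible by $s$ pairwise non-proportional linear factors. So $F_\Pi|_\ell$ has a zero of order at least $s$ there. The points of $\cE\cap\ell$ are further zeros. Lemma \ref{lem:semi}(i) and Corollary \ref{cor:line} give
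$$d(\cE,\ell)+\psi_\cL(v)<1/2 .$$
Applied to the lines through $n^*$, this shows that $\psi_\cL<1/2$ on $\Omega$. It also shows that $F_\Pi$ vanishes on every overloaded line, which completes the induction.
\end{proof}

\section{A related interpolation problem and its applications}\label{sec:int}

To construct joint distributions, we need a converse of Lemma \ref{lem:F}. Fix an integer $\nu\ge C_0+1$ so large that, with the notation $n'=n+(\nu,\nu)$,
\begin{equation}\label{nu}
\rho(\nu,\nu)\ge1\qquad\text{and}\qquad\sum_{n\in\N^2}e^{-\rho(n')/2}\le\frac12 .
\end{equation}

\begin{lemma}\label{lem:mellin}
For each $a>0$ there are $c,C>0$ and numbers $\chi(n)\ge c^{\rho(n)}$, $n\in\N^2$, with the following property. If $\|F\|_a<\infty$ and $\Pi$ is a class, then there is a perturbation $h$ such that $\|h\|\le C\|F\|_a$,
$$\hat h(n)=\chi(n)F(n')\quad(n\in\Pi),\qquad \hat h(n)=0\quad(n\notin\Pi).$$
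\end{lemma}

\begin{proof}
Let $a_0=1/(2e(C_0+1))$ and $G(z)=(a_0/a)^{\rho(z)}F(z)(z_1+1)^{-2}(z_2+1)^{-2}$. For $x,\xi\in(0,\infty)^2$, put
$$g(x)=\frac1{4\pi^2}\int_{\R^2}G(\xi+i\eta)\,x_1^{-\xi_1-i\eta_1}x_2^{-\xi_2-i\eta_2}\,d\eta .$$
This function is real, does not depend on $\xi$ by Cauchy's theorem, and satisfies
$$|g(x)|\le\|F\|_a\,(a_0\rho(\xi))^{\rho(\xi)}x_1^{-\xi_1}x_2^{-\xi_2}.$$
Choose $\alpha_1\xi_1=x_1^{1/\alpha_1}/(ea_0)$ and let $\xi_2\to0$. Then interchange the variables and take the geometric mean of the two bounds. We obtain
$$|g(x)|\le\|F\|_a\exp\big\{-(C_0+1)\big(x_1^{1/\alpha_1}+x_2^{1/\alpha_2}\big)\big\}.$$
By Mellin inversion, $g_1(x)=(x_1x_2)^{\nu-1}g(x)$ has moments $G(n')$. The function
$$h(x)=g_1(x_1,x_2)-2g_1(2x_1,x_2)-2g_1(x_1,2x_2)+4g_1(2x_1,2x_2)$$
integrates to zero in each variable, and its moment of order $n=(j,k)$ is $(1-2^{-j})(1-2^{-k})G(n')$. This defines $\chi(n)$. The bound on $\|h\|$ follows from \eqref{type}, since $\nu-1\ge C_0$. If $I=\R$, use $\frac14(\sgn x_1)^{j_0}(\sgn x_2)^{k_0}h(|x_1|,|x_2|)$ instead, where $(j_0,k_0)\in\Pi$.
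\end{proof}

The interpolating functions will be assembled from three factors of one variable. The first is a Lagrange polynomial in $\cosh(\zeta/J)$. The second is the Blaschke product familiar from M\"untz's theorem. The third comes from Stieltjes' example of a function whose moments all vanish \cite{Stieltjes}. All three are real on the real axis.

\begin{lemma}\label{lem:factors}
Write $u=\re\zeta$, and let $R\ge1$.
\begin{enumerate}
\item[(i)] For $J\in\N$ there is an entire function $\phi_J$ with $\phi_J(0)=1$, vanishing at $\pm1,\dots,\pm J$, such that $|\phi_J(\zeta)|\le e^{4J+|u|}$.
\item[(ii)] Let $\Lambda\subset(0,\infty)$ be a finite set containing $R$, whose points are at least $\min(\alpha_1,\alpha_2)$ apart. The product $W(\zeta)=\prod_{\lambda\in\Lambda\setminus\{R\}}\frac{\lambda-\zeta}{\lambda+\zeta}$ satisfies $|W|\le1$ for $u>0$, and
$$\log\frac1{|W(R)|}\le CR+2R\sum_{\lambda\in\Lambda,\ \lambda>R}\frac1\lambda,\qquad C=C(\alpha_1,\alpha_2).$$
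\item[(iii)] Let $0<\gamma<1/2$, $P\in\N$, $q\in\Z$ and $0\notin q+P\N_0$. There is an entire function $g$ with $g(0)=1$, vanishing on $q+P\N_0$, such that
$$\log|g(\zeta)|\le C(R+|q|+|u|)+\frac{u^+}{\gamma P}\log^+\frac{u^+}R,\qquad C=C(P,\gamma).$$
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take
$$\phi_J(\zeta)=\prod_{l=1}^J\frac{\cosh(l/J)-\cosh(\zeta/J)}{\cosh(l/J)-1}.$$
Each numerator has modulus at most $3e^{|u|/J}$. The product of the denominators is at least $\prod_l l^2/(2J^2)\ge(2e^2)^{-J}$, and $6e^2<e^4$.

(ii) By the spacing of $\Lambda$, the points $\lambda\le2R$ contribute at most $C\int_0^R\log(3R/t)\,dt\le CR$. For $\lambda>2R$,
$$\log\frac{\lambda+R}{\lambda-R}\le\frac{2R}\lambda+\frac{4R^2}{\lambda^2},$$
and the last terms add up to at most $CR$.

(iii) Let $b=\cos\pi\gamma>0$ and $p(x)=e^{-bRx^\gamma}\sin(Rx^\gamma\sin\pi\gamma)$. The function $e^{-Rs^\gamma}$ decays rapidly in the plane slit along $(-\infty,0]$. Cauchy's theorem and Cauchy's formula in this domain give
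$$\int_0^\infty x^lp(x)\,dx=0\quad(l\in\N_0),\qquad\int_0^\infty\frac{p(x)}{x+s}\,dx=\pi e^{-Rs^\gamma}\quad(s>0).$$
Hence the entire function $\Phi(w)=\int_0^\infty(1+x)^wp(x)\,dx$ vanishes on $\N_0$, and $\Phi(-1)=\pi e^{-R}$. For $0<t<1$, the identity $y^{-t}=\frac{\sin\pi t}\pi\int_0^\infty\frac{s^{-t}}{s+y}\,ds$ yields
$$\Phi(-t)=\sin(\pi t)\int_0^\infty s^{-t}e^{-R(1+s)^\gamma}ds\ge e^{-2R}\sin\pi t .$$
For an upper bound, put $y=(\re w)^+/\gamma$. Then
$$|(1+x)^w|\le(1+x^\gamma)^y\le\Big(\frac{2y}{bR}\Big)^ye^{bR(1+x^\gamma)/2},$$
so that $|\Phi(w)|\le e^{CR}(2y/(bR))^y$. Choose $q_1\in\{1,\dots,P\}$ congruent to $q$ modulo $P$, and take
$$g(\zeta)=\phi_{|q|}(\zeta)\,\frac{\Phi((\zeta-q_1)/P)}{\Phi(-q_1/P)} .$$
The first factor vanishes at the negative terms of $q+P\N_0$, and the second at the positive ones. The estimates above give the stated bound.
\end{proof}

The arithmetic of directions enters through the following lemma.

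\begin{lemma}\label{lem:dir}
For every $\delta>0$ there is $M\ge1$ such that, for each $\omega\in\Omega$, one can find $v\in\Omega$ and $m\in\Z^2\setminus\{0\}$ with
$$m\cdot v=0,\qquad|m|\le M,\qquad|m\cdot\omega|\le\delta,\qquad|\omega-v|\le\delta .$$
\end{lemma}

\begin{proof}
By symmetry, assume $\omega_2\le\omega_1$. Given $Q\in\N$, Dirichlet's theorem provides integers $0\le k\le j\le Q$, $j\ge1$, with $|j\omega_2/\omega_1-k|<1/Q$. For $m=(-k,j)$ and $v=(j,k)/\rho(j,k)$, both $|m\cdot\omega|$ and $|\omega-v|$ are at most $C/Q$. It remains to take $Q$ large.
\end{proof}

We can now prove the interpolation theorem. For each node $N$ we build a function which is large at $N$ and small at the other nodes. It vanishes at the nodes of comparable size on one rational line through $N$, and on the lattice lines parallel and close to that line. The remaining nodes are either much larger than $N$ or lie in a different direction, and a convex weight makes their contribution small.

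\begin{theorem}\label{thm:int}
Let $\Pi$ be a class, let $\cL$ be a regular family, possibly empty, and let $\cE\subseteq\Pi\setminus[\cL]$. Suppose that there are $\theta<1/2$ and $C$ such that $\psi_\cL\le\theta$ on $\Omega$ and
\begin{equation}\label{cond}
\Sigma(\cE,\ell;R_1,R_2)\le\big(\theta-\psi_\cL(v)\big)\log\frac{R_2}{R_1}+C
\end{equation}
for every rising line $\ell$, with direction $v$, and all $0<R_1<R_2$. Then there is $\varepsilon>0$ with the following property. For any real numbers $s_n$, $n\in\cE$, with $|s_n|\le(\varepsilon\rho(n))^{\rho(n)}$, there is a perturbation $h$ such that $\|h\|\le1/4$,
$$\hat h(n)=s_n\quad(n\in\cE),\qquad\hat h(n)=0\quad(n\in[\cL]\ \text{ or }\ n\notin\Pi).$$
\end{theorem}

\begin{proof}
Let $\cE'$ and $\cL'$ be the translates of $\cE$ and $\cL$ by $(\nu,\nu)$, and write $\psi=\psi_\cL=\psi_{\cL'}$. Since $\rho(n)\le\rho(n')\le C\rho(n)$, the set $\cE'$ satisfies \eqref{cond} with a larger constant. Fix $\gamma\in(\theta,1/2)$ and put $\tau=\theta/\gamma<1$.

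We shall choose three parameters $B\ge1$, $T\ge2$ and $K\ge1$, in this order. Put $\delta=1/(2T)$, and let $M$ be given by Lemma \ref{lem:dir}. In Steps 1 and 2, the constants $C$ and $C_1$ do not depend on $B$, $T$, $K$ or $N$. Define the weight
$$w(\xi)=\rho(\xi)^{\rho(\xi)}\exp\big\{K|\xi|^2/\rho(\xi)\big\},\qquad\xi\in(0,\infty)^2 .$$

{\it Step 1. The functions $F_N$.} Let $N\in\cE'$, $R=\rho(N)\ge1$ and $\omega=N/R$. Take $v$ and $m$ from Lemma \ref{lem:dir}, and let $\ell$ be the line through $N$ with direction $v$. Let $W$ be the product of Lemma \ref{lem:factors}(ii) for
$$\Lambda=\{\rho(n):\ n\in\cE'\cap\ell,\ \rho(n)\le TR\}.$$
With $s=(\theta-\psi(v))/\gamma\ge0$, condition \eqref{cond} and $1/\gamma>2$ give
\begin{equation}\label{WR}
1/|W(R)|\le e^{CR}T^{sR}.
\end{equation}

Each single line of $\cL'$ can be written as $m_i\cdot(z-N)=q_i$, and each progression as $m_i\cdot(z-N)\in q_i+P_i\N_0$. Here $|q_i|\le CR$, and the value $0$ does not occur because $N\notin[\cL']$. Let $g_i=\phi_{|q_i|}$ for a single line, and let $g_i$ be the function of Lemma \ref{lem:factors}(iii) for a progression. Put $L(z)=2\,\omega\cdot z-|\omega|^2\rho(z)$ and
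\begin{multline*}
F_N(z)=R^R(BRT^s)^{\rho(z)-R}\,\frac{W(\rho(z))}{W(R)}\\
\times\phi_{\lceil R\rceil}\big(m\cdot(z-N)\big)\,e^{KL(z)}\prod_ig_i\big(m_i\cdot(z-N)\big).
\end{multline*}
Then $F_N(N)=w(N)$, and $F_N$ vanishes on all lines of $\cL'$.

{\it Step 2. The main estimate.} Write $\xi=\re z$, $r=\rho(\xi)$ and $\Delta=|\xi/r-\omega|$. We claim that, for suitable $B$ and $T$ and all large $K$,
\begin{equation}\label{main}
\log\frac{|F_N(z)|}{w(\xi)}\le-R+r\log^+\frac{TR}r-\frac K2\,r\Delta^2 .
\end{equation}
By \eqref{WR}, the first line in the definition of $F_N$ has modulus at most $e^{CR}B^{r-R}(RT^s)^r$. Next, $L(\xi)=|\xi|^2/r-r\Delta^2$. Since $\xi-N=r(\xi/r-\omega)+(r-R)\omega$, we have
\begin{equation}\label{mxi}
|m\cdot(\xi-N)|\le Mr\Delta+\delta|r-R| .
\end{equation}
Hence the factor $\phi_{\lceil R\rceil}$ has modulus at most $e^{C(R+r)+Mr\Delta}$. Finally, $|m_i\cdot(\xi-N)|\le C(R+r)$ and $(m_i\cdot(\xi-N))^+\le(m_i\cdot\xi)^++CR$. As $R\log^+(r/R)\le r$, Lemma \ref{lem:factors} gives
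$$\sum_i\log\big|g_i\big(m_i\cdot(z-N)\big)\big|\le C(R+r)+tr\log^+\frac rR,\qquad t=\frac{\psi(\xi/r)}\gamma\le\tau .$$
The function $\psi$ is Lipschitz and $|\xi/r-v|\le\Delta+\delta$, so $s+t\le\tau+C(\Delta+\delta)$. With $T_r=\max(T,r/R)$, it follows that
\begin{align*}
s\log T+t\log^+\frac rR&\le(s+t)\log T+t\log^+\frac r{TR}\\
&\le\tau\log T_r+C\Delta\log T+C .
\end{align*}
Collecting these bounds, we find $C_1$ such that, with $M_1=M+C_1\log T$,
\begin{multline*}
\log\frac{|F_N(z)|}{w(\xi)}\le(C_1-\log B)R\\
+r\Big(C_1+\log B+\tau\log T_r-\log\frac rR+M_1\Delta-K\Delta^2\Big).
\end{multline*}
Now choose the parameters so that
$$\log B=C_1+1,\qquad(1-\tau)\log T\ge2C_1+2,\qquad K=\max(M_1^2,\,8M^2T^2).$$
Then $M_1\Delta-K\Delta^2\le1-K\Delta^2/2$ and $2C_1+2+\tau\log T_r\le\log T_r$. Since $\log T_r-\log(r/R)=\log^+(TR/r)$, this proves \eqref{main}.

{\it Step 3. Two consequences.} First, $r\log^+(TR/r)\le r\log(2T)+R/2$. Therefore
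\begin{equation}\label{norm}
\|F_N\|_a\le e^{-\rho(N)/2},\qquad\text{where } a=2T\exp\big\{K\max\nolimits_{y\in\Omega}|y|^2\big\}.
\end{equation}
Second,
\begin{equation}\label{off}
|F_N(n)|\le e^{-\rho(N)}w(n)\qquad(n\in\cE',\ n\ne N).
\end{equation}
If $r=\rho(n)>TR$, this is immediate from \eqref{main}. Let $r\le TR$, and consider the integer $l=m\cdot(n-N)$. If $l=0$, then $n\in\ell$ and $W(\rho(n))=0$. If $0<|l|\le R$, then $\phi_{\lceil R\rceil}(l)=0$. If $|l|>R$, then \eqref{mxi} gives $Mr\Delta\ge R/2$. In that case
$$\frac K2\,r\Delta^2\ge\frac{KR}{8M^2T}\ge TR\ge r\log\frac{TR}r ,$$
and \eqref{off} again follows from \eqref{main}.

{\it Step 4. Interpolation.} By \eqref{nu} and \eqref{off}, the operator
$$(b_N)_{N\in\cE'}\longmapsto\Big(\frac1{w(n)}\sum_Nb_NF_N(n)\Big)_{n\in\cE'}$$
on bounded real sequences differs from the identity by at most $1/2$ in norm. It therefore has an inverse of norm at most $2$. By \eqref{nu} and \eqref{norm}, any real values on $\cE'$ which are bounded in modulus by $w$ are thus taken by a function $F=\sum b_NF_N$ with $\|F\|_a\le1$. This function vanishes on the lines of $\cL'$.

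Let $\chi$ be as in Lemma \ref{lem:mellin}. Since $w(n')\ge\rho(n)^{\rho(n)}$ and $\chi(n)\ge c^{\rho(n)}$, the ratios $|s_n|/(\chi(n)w(n'))$ are uniformly as small as we please when $\varepsilon$ is small. Interpolate the values $F(n')=s_n/\chi(n)$ by a function with correspondingly small norm, and apply Lemma \ref{lem:mellin}.
\end{proof}

As a first application, the restrictions found in Section \ref{sec:sets} turn out to be the only ones for semilinear sets.

\begin{theorem}\label{thm:semi}
Let the marginals be of Weibull type on the same $I$, and let $\cA\subseteq\N^2$ be semilinear. Then $\overline{\cA}$ is the smallest admissible set containing $\cA$. In particular:
\begin{enumerate}
\item[(i)] $\cA$ is admissible if and only if $\overline{\cA}=\cA$;
\item[(ii)] when $\kappa\alpha_1\le2$ and $\kappa\alpha_2\le2$, the inclusion $\cA\subseteq\cU(X,Y)$ implies the independence of $X$ and $Y$ if and only if $\overline{\cA}=\N^2$.
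\end{enumerate}
\end{theorem}

\begin{proof}
In view of Proposition \ref{prop:nec} and Corollary \ref{cor:crit}(ii), it suffices to show that $\overline{\cA}$ is admissible. Let $n\notin\overline{\cA}$, and let $\Pi$ be the class of $n$. In this class the procedure has stopped by rule (b). Let $\cL$ and $\cE$ be the final family and set, so that $\theta_0=\max_\Omega\psi_\cL<1/2$ and no line is overloaded.

We verify \eqref{cond}. All but finitely many directions satisfy $1/\sigma(v)\le(1/2-\theta_0)/2$. For these, \eqref{triv} gives \eqref{cond} with $\theta=(1/2+\theta_0)/2$. On the lines with the remaining directions, $d(\cE,\ell)+\psi_\cL(v)$ takes finitely many values by Lemma \ref{lem:semi}(i), and all of them are less than $1/2$. By Lemma \ref{lem:semi}(ii), condition \eqref{cond} therefore holds for all rising lines with a single $\theta\in[\theta_0,1/2)$.

The condition persists, with a larger $C$, for the set $\cE\cup\{n\}\subseteq\Pi\setminus[\cL]$. Theorem \ref{thm:int} gives a perturbation whose moment of order $n$ is non-zero, while its moments vanish on $\cE$, on $[\cL]$ and outside $\Pi$. They thus vanish on $\overline{\cA}$, and Remark \ref{rem:mix} completes the proof.
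\end{proof}

The next theorem needs no assumption on the structure of $\cA$.

\begin{theorem}\label{thm:free}
Let the marginals be of Weibull type on the same $I$. For a set $\cA\subseteq\N^2$, the following are equivalent.
\begin{enumerate}
\item[(i)] There is $\varepsilon>0$ such that, for any real numbers $r_{jk}$ with $|r_{jk}|\le\varepsilon^{j+k}$, some vector $(X,Y)$ with these marginals satisfies $\operatorname{Corr}(X^j,Y^k)=r_{jk}$ for all $(j,k)\in\cA$.
\item[(ii)] There are $\theta\in[0,1/2)$ and $C$ such that
$$\Sigma(\cA\cap\Pi,\ell;R_1,R_2)\le\theta\log\frac{R_2}{R_1}+C$$
for every class $\Pi$, every rising line $\ell$ and all $0<R_1<R_2$.
\end{enumerate}
If these conditions hold, then every subset of $\cA$ is admissible.
\end{theorem}

\begin{proof}
By \eqref{type}, $(cj)^{\alpha_1j}\le(\Var X^j)^{1/2}\le(Cj)^{\alpha_1j}$. For the lower bound, note that each of the intervals $[j^{\alpha_1},2j^{\alpha_1}]$ and $[3j^{\alpha_1},4j^{\alpha_1}]$ has probability at least $e^{-Cj}$. The same holds for $Y$. Also, for $r=\rho(j,k)$,
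$$(r/2)^r\le(\alpha_1j)^{\alpha_1j}(\alpha_2k)^{\alpha_2k}\le r^r .$$
Hence (i) is equivalent to the statement that, for some $\varepsilon\in(0,1]$, all covariances $s_n$ with $|s_n|\le(\varepsilon\rho(n))^{\rho(n)}$, $n\in\cA$, are attainable.

Assume (ii). Apply Theorem \ref{thm:int} with $\cL=\emptyset$ in each class and add the resulting perturbations, of which there are at most four. This proves (i). Condition (ii) also holds for $\cA\cup\{n\}$, for any $n$. So Theorem \ref{thm:int} and Remark \ref{rem:mix} show that every subset of $\cA$ is admissible.

Assume (i), and fix $\Pi$ and $\ell$. Let $\Lambda$ be the set of the values $\rho(n)\ge\max(1,2r_\ell)$ with $n\in\cA\cap\Pi\cap\ell$. By Remark \ref{rem:start}, the omitted points contribute a bounded amount to $\Sigma$. Put
$$S(R)=2\sum_{\lambda\in\Lambda,\ \lambda\ge R}R^\delta\lambda^{-1-\delta}.$$
For $R=\rho(N)\in\Lambda$, prescribe the covariance $(\varepsilon R)^R$ at $N$ and $0$ on the rest of $\cA$. Lemmas \ref{lem:F} and \ref{lem:zeros} give $S(R)\le1/\delta-\log(1/\delta)+C$, with $C$ independent of $\Pi$, $\ell$, $R$ and $\delta$. Fix $\delta\in(0,1)$ so small that this bound is at most $1/\delta-1$.

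The inequality $S(R)\le1/\delta-1$ then holds for all $R>0$. Indeed, either $S(R)=0$, or $S$ does not decrease when $R$ is moved up to the nearest point of $\Lambda$. Integrating against $dR/R$ over $[R_1,R_2]$, we get
$$\frac2\delta\sum_{R_1<\lambda\le R_2}\frac1\lambda\Big(1-\frac{R_1^\delta}{\lambda^\delta}\Big)\le\Big(\frac1\delta-1\Big)\log\frac{R_2}{R_1}.$$
Since $S(R_1)\le1/\delta$, it follows that
$$2\sum_{R_1<\lambda\le R_2}\frac1\lambda\le(1-\delta)\log\frac{R_2}{R_1}+\frac1\delta .$$
This gives (ii) with $\theta=(1-\delta)/2$.
\end{proof}

By \eqref{triv}, condition (ii) needs to be checked only in the critical directions, because the other steps are bounded below by a number greater than $2$. This leads to a dichotomy. By a {\it sector} we mean a closed convex cone in $[0,\infty)^2$ with vertex at the origin and non-empty interior. Its sides need not be rational.

\begin{theorem}\label{thm:sector}
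Let the marginals be of Weibull type on the same $I$, and let $\Gamma$ be a finite union of sectors.
\begin{enumerate}
\item[(i)] If $\Gamma$ contains no critical direction, then $\Gamma\cap\N^2$ satisfies the conditions of Theorem \ref{thm:free}. In particular, each of its subsets is admissible.
\item[(ii)] If $\Gamma$ contains a critical direction, then $\Gamma\cap\N^2\subseteq\cU(X,Y)$ implies $\cU(X,Y)=\N^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\ell$ be a rising line with a critical direction $v$. For $n\in\ell\cap\N^2$,
$$\Big|\frac n{\rho(n)}-v\Big|=\frac{|z_\ell-r_\ell v|}{\rho(n)}\le\frac{Cr_\ell}{\rho(n)} .$$
The finitely many critical directions are at a positive distance from $\Gamma$. Hence $\rho(n)\le Cr_\ell$ for all $n\in\Gamma\cap\ell\cap\N^2$, and by Remark \ref{rem:start} the sums $\Sigma$ along such lines are uniformly bounded.

(ii) Suppose first that $\Gamma$ contains a critical axis. Every rising line parallel to this axis eventually stays in $\Gamma$, and Corollary \ref{cor:crit}(i) gives $\cU(X,Y)=\N^2$.

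Now let $\Gamma$ contain a critical direction $v$ with both coordinates positive. By \eqref{crit}, both axes are then critical. On at least one side of the line $\R v$, every line parallel to $v$ eventually stays in $\Gamma$. By Corollary \ref{cor:crit}(i), $\cU(X,Y)$ contains all points of $\N^2$ in the sector between $v$ and one of the axes. The first case applies to this sector.
\end{proof}

\begin{corollary}
Let the marginals be both normal or both gamma, and let $\Gamma$ be a sector. The inclusion $\Gamma\cap\N^2\subseteq\cU(X,Y)$ implies the independence of $X$ and $Y$ if and only if $\Gamma$ contains one of the vectors $(1,0)$, $(0,1)$, $(1,1)$.
\end{corollary}

\begin{proof}
In both cases \eqref{crit} reads $j+k\le2$. Apply Theorem \ref{thm:sector} and Corollary \ref{cor:crit}(ii).
\end{proof}

Finally, the excluded neighbourhoods of the critical directions can be made to shrink.

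\begin{theorem}\label{thm:dens}
For any marginals of Weibull type on the same $I$, there is a vector $(X,Y)$ with these marginals such that $\Cov(X,Y)\neq0$ and
$$\lim_{J\to\infty}\frac{\#\big(\cU(X,Y)\cap[1,J]^2\big)}{J^2}=1 .$$
\end{theorem}

\begin{proof}
For $i\in\N$, let $t_i=1-2^{-i}$. Consider the auxiliary pair of densities on $I$ proportional to
$$|x|^{C_0}\exp\big\{-C_0|x|^{1/(t_i\alpha_l)}\big\},\qquad l=1,2 .$$
They are of Weibull type with indices $t_i\alpha_1,t_i\alpha_2$. They are bounded by constant multiples of the densities of the next pair, and of $f_1,f_2$. So a perturbation for the $i$th pair is also one for all later pairs and for $f_1,f_2$. Below, $\rho$, $\sigma$ and $\|\cdot\|$ refer to $f_1,f_2$.

The critical directions of every auxiliary pair belong to the finite set $\{v:\sigma(v)\le4\}$. Choose finite unions of sectors $\Gamma_1\subseteq\Gamma_2\subseteq\cdots$ which avoid this set, such that the total angle of $[0,\infty)^2\setminus\Gamma_i$ tends to $0$. Put $\cA_i=(\Gamma_i\cap\N^2)\cup\{(1,1)\}$. By Theorem \ref{thm:sector}(i), Theorem \ref{thm:int} with $\cL=\emptyset$ applies, for the $i$th pair, to the part of $\cA_i$ in each class.

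We construct perturbations $h_i$ for the $i$th pair with $\|h_i\|\le2^{-i}$, and write $g_i=h_1+\dots+h_i$. Choose $h_1$ with $\hat h_1(1,1)\ne0$. Let $i\ge2$. By Lemma \ref{lem:F} for the pair with number $i-1$,
$$|\hat g_{i-1}(n)|\le(C_i\rho(n))^{t_{i-1}\rho(n)} .$$
For every $\varepsilon>0$, this is $o\big((\varepsilon\rho(n))^{t_i\rho(n)}\big)$ as $\rho(n)\to\infty$. Hence, if $R_i>\rho(1,1)$ is large enough, Theorem \ref{thm:int} and rescaling give $h_i$ with $\|h_i\|\le2^{-i}$ such that, for $n\in\cA_i$,
$$\hat h_i(n)=\begin{cases}-\hat g_{i-1}(n),&\rho(n)\ge R_i,\\ 0,&\rho(n)<R_i.\end{cases}$$
Thus $\hat g_i$ vanishes on $\cA_i\cap\{\rho\ge R_i\}$. It also keeps all zeros of $\hat g_{i-1}$ in $\cA_i$, as well as the value at $(1,1)$.

The sum $h=\sum h_i$ is a perturbation with $\|h\|\le1$ and $\hat h(1,1)\neq0$. For each $i\ge2$, its moments vanish at all but finitely many points of $\Gamma_i\cap\N^2$. The densities of these sets tend to $1$.
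\end{proof}

\section{Concluding remarks and open problems}\label{sec:op}

The critical directions have a probabilistic meaning. For independent $X$ and $Y$, inequality \eqref{crit} says that $X^jY^k$ satisfies Carleman's condition, on the half-line if $\kappa=1$ and on the line if $\kappa=2$. For normal marginals this holds exactly when $j+k\le2$, in keeping with Berg's result \cite{Berg} that the cube of a centred normal variable is not determined by its moments. Taking the whole quadrant for $\Gamma$ in Theorem \ref{thm:sector}, we see that every subset of $\N^2$ is admissible if and only if $\kappa\alpha_1>2$ and $\kappa\alpha_2>2$. Within the Weibull-type class, this is the situation studied in \cite{O05}.

Saturations are usually easy to compute. Consider the set $\{(j,k):j\equiv k \pmod P\}$. For gamma marginals its diagonals are overloaded, and together they give $\max_\Omega\psi_\cL=1/P$. The set is admissible for every $P\ne2$, while for $P=2$ it forces independence. For normal marginals it is admissible for every $P\neq4$. For $P=4$, its saturation is the set $\{j\equiv k\pmod 2\}$.

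More than one round may be needed. For gamma marginals, both
$$\cA_1=\{(j,k):\ 3\mid jk\}\qquad\text{and}\qquad\cA_2=\{(j,2j):\ j\ge2\}$$
are admissible, but their union is not. In the first round, the rows and columns of $\cA_1$ are added, and $\psi_\cL=1/3$ on $\Omega$. The remaining points of $\cA_2$ have density $2/9$ on the line $k=2j$, which is now overloaded. Thus uncorrelatedness on $\cA_1\cup\cA_2$ implies $\Cov(X,Y^2)=0$, and it implies the vanishing of no other covariance outside this union.

Two problems remain open. The first is to describe the admissible sets which are not semilinear. Theorem \ref{thm:free} does not do this, since its conditions are not necessary for admissibility: for normal marginals, the diagonal is admissible and violates them. The second concerns discrete marginals with infinite support, such as the Poisson and geometric laws. Their supports restrict the available perturbations, so Lemma \ref{lem:mellin} does not apply. It would be interesting to know whether the dichotomy of Theorem \ref{thm:sector} holds for them with a finite set of critical directions.

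\end{document}
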